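# Bounds on the Gap Between the Cramér–Rao Bound and the Minimax Error of Low-Rank Matrix Reconstruction

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how far the constrained Cramér–Rao bound (CRB) for low-rank matrix reconstruction can be improved. An $n\times p$ matrix of rank at most $r$, with $p\le n$, is observed through an identifiable linear operator in Gaussian noise. We compare the minimax mean-square error (MSE) over all estimators with the largest value of the CRB over all matrices of rank $r$. We first show that their ratio is $O(r\min\{n,p\log 2n\})$ for every operator. For each $r\le p/3$, we then construct an operator with $O(rn)$ measurements whose ratio is at least a constant times $rp$. For these ranks, the largest ratio is thus determined within a logarithmic factor for all shapes. When $n/p$ is bounded, it has exactly the order of the number of degrees of freedom. The constructed operators are very ill conditioned, and we show that a large ratio requires ill conditioning.**

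***Index Terms*—Chapman–Robbins bound, constrained Cramér–Rao bound, low-rank matrix reconstruction, maximum likelihood estimator, minimax mean-square error, threshold phenomenon.**

## I. Introduction

MANY problems in system identification, tomography, and data analysis call for estimating a matrix $X\in\mathbb R^{n\times p}$ of rank at most $r$ from measurements

$$\boldsymbol y=\mathcal A(X)+\boldsymbol w \tag{1}$$

where $\mathcal A:\mathbb R^{n\times p}\to\mathbb R^m$ is linear and $\boldsymbol w$ is Gaussian noise. We assume $r\le p\le n$ and write $M=(n+p)r-r^2$ for the number of degrees of freedom.

Tang and Nehorai [1] derived the constrained CRB for (1), together with a Chapman–Robbins bound on the worst-case MSE. They proposed such bounds as criteria for choosing $\mathcal A$. They also observed that the CRB misses the threshold behavior of the maximum likelihood estimator (MLE), and suggested looking for tighter bounds. Their results show that unbiased estimators have infinite worst-case MSE when $m<np$, so a useful worst-case comparison has to allow bias.

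In this paper, we study how much room there is for a tighter bound. Let $R_{\rm w}(\mathcal A)$ be the minimax MSE over all estimators, and let $C_{\rm w}(\mathcal A)$ be the scalar CRB at the least favorable matrix. Define

$$\Gamma(n,p,r)=\sup_{\mathcal A}\frac{R_{\rm w}(\mathcal A)}{C_{\rm w}(\mathcal A)} \tag{2}$$

where the supremum is over all identifiable models. We prove that, for $1\le r\le p/3$ and absolute constants $c,C>0$,

$$c\,rp\ \le\ \Gamma(n,p,r)\ \le\ C\,r\min\{n,\ p\log 2n\}. \tag{3}$$

In particular, $\Gamma$ has order $M$ when $n/p$ is bounded. The upper bound limits every improvement of the CRB that is valid for all estimators. The lower bound comes from operators whose CRB is at most a constant at *every* matrix of rank $r$, although every estimator has worst-case MSE at least $c\,rp$.

We briefly review related results. Under the restricted isometry property, the minimax error has order $M$ times the noise variance [2], [3], and so does the CRB. For the identity operator, singular value thresholding comes asymptotically within a factor of three of the CRB [4]. Debiased estimators attain Cramér–Rao bounds in incoherent matrix completion at high signal-to-noise ratio [5].

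For arbitrary operators, the closest work is that of Law, Ritov, Zhang, and Zhu [6], who bound the prediction error of the MLE by $M$ up to a logarithmic factor. Related covering estimates for polynomial images appear in [7]. The first part of our upper bound removes the logarithm. We know of no earlier work showing that (2) is unbounded.

Our construction borrows several ideas. That a long folded curve produces a threshold effect goes back to Shannon [8]. Iterated maps have been used to generate such curves in analog coding [9] and to extract bits in learning theory [10]. The difficulty here is that the curve must be cut out of the low-rank matrices by linear measurements, and the CRB must also be small at all matrices off the curve. To gain the factor $r$, we combine Strassen's degeneration of matrix multiplication [11] with sparse parity checks [12] and a counting argument of Heintz and Schnorr [13].

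Section II sets up the model and states the tools we use. Section III proves the upper bound in (3). Sections IV and V prove the lower bound for rank one and for general rank, respectively. Section VI concludes the paper.

## II. Model Assumptions and Preliminary Bounds

### A. The Worst-Case CRB and the Minimax MSE

Let $\mathcal X_r$ be the set of real $n\times p$ matrices of rank at most $r$. A positive definite noise covariance $\Sigma$ can be absorbed by replacing $\mathcal A$ with $\Sigma^{-1/2}\mathcal A$, so we take $\boldsymbol w\sim\mathcal N(0,\mathrm I)$. Unmarked norms are Euclidean or Frobenius norms. The letters $c,C$ denote positive absolute constants.

The model is identifiable if

$$\kappa\overset{\rm def}{=}\min\{\|\mathcal A(Z)\|:Z\in\mathcal X_{2r},\ \|Z\|=1\}>0,$$

which we assume throughout. The Chapman–Robbins bound with one test point equals $\kappa^{-2}$ [1, Proposition 1].

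A *tangent space* is a subspace

$$T=\{UA+BV^T:A\in\mathbb R^{r\times p},\ B\in\mathbb R^{n\times r}\}$$

where $U\in\mathbb R^{n\times r}$ and $V\in\mathbb R^{p\times r}$ have rank $r$. It has dimension $M$ and lies in $\mathcal X_{2r}$. The tangent spaces form a compact family.

Consider a matrix whose column and row spaces are spanned by $U$ and $V$. Its scalar CRB [1, Corollary 1] is the trace of the inverse Fisher information on $T$. Equivalently,

$$\mathrm{CRB}(T)=\sum_{i=1}^M\|Z_i\|^2 \tag{4}$$

for any basis $Z_1,\dots,Z_M$ of $T$ whose images under $\mathcal A$ are orthonormal. We set

$$C_{\rm w}=\sup_T\mathrm{CRB}(T),\qquad R_{\rm w}=\inf_{\hat X}\sup_{X\in\mathcal X_r}\mathbb E\|\hat X-X\|^2 .$$

*Proposition 1:* We have $\kappa^{-2}\le C_{\rm w}\le R_{\rm w}$.

*Proof:* Every $Z\in\mathcal X_{2r}$ is a sum of two elements of $\mathcal X_r$, so it lies in a tangent space. Taking $Z_1=Z/\|\mathcal A(Z)\|$ in (4) gives the first inequality.

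The second follows from the usual local minimax argument. Fix $T$ and choose orthonormal coordinates in which its elements are $Z=\begin{bmatrix}Z_{00}&Z_{01}\\Z_{10}&0\end{bmatrix}$, with $Z_{00}$ of size $r\times r$. For large $\lambda$, the matrix

$$\begin{bmatrix}\lambda \mathrm I+Z_{00}&Z_{01}\\Z_{10}&Z_{10}(\lambda \mathrm I+Z_{00})^{-1}Z_{01}\end{bmatrix}$$

has rank $r$. After subtraction of the known matrix $\mathrm{diag}(\lambda\mathrm I,0)$, it converges to $Z$ as $\lambda\to\infty$.

The Bayes risk of a finitely supported prior is continuous in its support points. Hence $R_{\rm w}$ is at least the Bayes risk of every finitely supported prior in the linear Gaussian model on $T$. The supremum of these risks is the minimax risk of that linear model, which is $\mathrm{CRB}(T)$. ∎

### B. Tools

We use the following published results. The degree of a complex algebraic set means the sum of the degrees of its irreducible components.

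1) *Sign patterns* [14], [15]: A list of $\ell\ge v$ real polynomials of degree at most $d$ in $v$ variables takes at most $(8ed\ell/v)^v$ sign patterns in $\{-,0,+\}^\ell$.

2) *Degrees* [16], [13]: We have $\deg(\mathcal V\cap\mathcal W)\le\deg\mathcal V\deg\mathcal W$. The Zariski closure of a linear image of $\mathcal V$ has degree at most $\deg\mathcal V$. For a finite set $S\subset\mathbb C$, at most $|S|^{\dim\mathcal V}\deg\mathcal V$ points of $\mathcal V$ have all their coordinates in $S$.

3) *Uniform convergence* [17]: Suppose that a class of events cuts out at most $s$ subsets of any $2\ell$ points, where $\ell\ge32$. In $\ell$ independent samples, the probability that some event has a frequency more than $1/4$ away from its probability is at most $4se^{-\ell/128}$.

We also use Fano's inequality and standard chaining and concentration inequalities [18], [19].

## III. An Upper Bound for Any Sensing Operator

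In this section, we bound $R_{\rm w}$ assuming only identifiability. We need the following lemma, which is proved in Appendix A.

*Lemma 1:* Let $\boldsymbol f(\theta)\in\mathbb R^m$ and $Q(\theta)\in\mathbb R^{m\times m}$ be polynomials of degree at most $d\ge1$ in $\theta\in\mathbb R^v$. Then

$$\mathbb E\sup_\theta\frac{\langle\boldsymbol f(\theta),\boldsymbol w\rangle^2}{\|\boldsymbol f(\theta)\|^2}\le Cv\log 2d,\qquad \mathbb E\sup_\theta\frac{|\boldsymbol w^TQ(\theta)\boldsymbol w-\operatorname{tr}Q(\theta)|}{\|Q(\theta)\|}\le Cv\log 2d,$$

where the suprema exclude zeros of the denominators.

*Theorem 1:* For every identifiable operator, the following hold.

1) The MLE has MSE at most $CM\kappa^{-2}$ at every $X\in\mathcal X_r$.
2) Some estimator has MSE at most $Crp\log(2n)\,C_{\rm w}$ at every $X\in\mathcal X_r$.

Consequently, $\Gamma(n,p,r)\le Cr\min\{n,p\log2n\}$.

*Proof:* The MLE $\hat X$ minimizes $\|\boldsymbol y-\mathcal A(\cdot)\|$ over $\mathcal X_r$, and it exists because $\kappa>0$. Put $\boldsymbol d=\mathcal A(\hat X-X)$. Comparing the residuals of $\hat X$ and $X$ gives $\|\boldsymbol d\|^2\le2\langle\boldsymbol d,\boldsymbol w\rangle$.

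Writing a matrix of rank at most $2r$ as a product shows that $\mathcal A(\mathcal X_{2r})$ is the image of a quadratic map in $2r(n+p)\le4M$ variables. Lemma 1 therefore gives $\mathbb E\|\boldsymbol d\|^2\le CM$. Since $\|\hat X-X\|\le\|\boldsymbol d\|/\kappa$, part 1) follows.

Part 2) is proved in Appendix B. The last claim follows from Proposition 1 and $M\le2rn$. ∎

Let $\bar\kappa$ be the maximum of $\|\mathcal A(Z)\|$ over unit-norm $Z\in\mathcal X_{2r}$. By (4), $C_{\rm w}\ge M/\bar\kappa^2$, and hence

$$R_{\rm w}/C_{\rm w}\le C(\bar\kappa/\kappa)^2. \tag{5}$$

A large gap is therefore possible only if some low-rank directions are measured much more accurately than others.

## IV. A Large Gap for Matrices of Rank One

### A. Imposing Linear Constraints by Accurate Measurements

Very accurate measurements effectively confine $X$ to a translate of a subspace $K$. Rescaling rows and columns concentrates the loss on a chosen submatrix. The next lemma, proved in Appendix C, carries out both operations uniformly over the tangent spaces.

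*Lemma 2:* Let $K\subset\mathbb R^{n\times p}$ be a subspace, let $\mathcal S(Z)$ be a fixed submatrix of $Z$, let $\mathcal H$ be a linear map, and let $\Lambda>0$. Suppose that, for every tangent space $T$, the quadratic form

$$\Lambda\|\mathcal S(Z)\|^2-\|\mathcal H(Z)\|^2 \tag{6}$$

has at most $k$ positive eigenvalues on $T\cap K$. Then, for every $\delta>0$, there are $\omega>0$ and invertible diagonal matrices $D_1,D_2$ with $\mathcal S(D_1ZD_2)=\mathcal S(Z)$ such that the operator defined by

$$\mathcal A(D_1ZD_2)=\big(\mathcal S(Z),\ \mathcal H(Z),\ \sqrt\delta\,Z,\ \omega\,\Pi_{K^\perp}Z\big) \tag{7}$$

satisfies $C_{\rm w}\le k+M/\Lambda+\delta$. Here $\Pi_{K^\perp}$ is the orthogonal projection onto $K^\perp$.

### B. An Iterated Quadratic Map

The rank-one case displays the mechanism and gives an explicit constant.

*Theorem 2:* For $n\ge p\ge2$, we have $\Gamma(n,p,1)\ge(p-1)/\sqrt{2e}$.

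*Proof:* Number the rows and columns from zero, and fix $0<\varepsilon\le1/2$. For $\boldsymbol s\in\{\pm1\}^{p-1}$, define $\boldsymbol x_s$ backward by

$$x_{p-1}=s_{p-1},\qquad x_j=s_j\sqrt{1+\varepsilon x_{j+1}},\quad 1\le j\le p-2.$$

All coordinates have magnitude at most two, and $\boldsymbol x_s\to\boldsymbol s$ as $\varepsilon\to0$. Let $X_s$ be the outer product of $(1,\boldsymbol x_s)$ with itself, padded with $n-p$ zero rows.

Let $K$ consist of the matrices $Z$ whose top $p\times p$ block $Z'$ is symmetric and satisfies

$$Z_{00}=0,\qquad Z_{jj}=\varepsilon Z_{j+1,0},\quad1\le j\le p-2. \tag{8}$$

All differences $X_s-X_{s'}$ lie in $K$. Put $\mathcal S(Z)=(Z_{10},\dots,Z_{p-1,0})$.

We claim that $\dim\mathcal S(T\cap K)\le1$ for every $T$. There are nonzero $\boldsymbol u,\boldsymbol v\in\mathbb R^p$, depending only on $T$, such that each $Z\in T$ has $Z'=\boldsymbol u\boldsymbol a^T+\boldsymbol b\boldsymbol v^T$.

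Suppose first that $\boldsymbol u$ and $\boldsymbol v$ are independent. Symmetry forces $Z'=\alpha\boldsymbol u\boldsymbol u^T+\beta\boldsymbol v\boldsymbol v^T$. Either $Z_{00}=0$ is a nontrivial constraint on $(\alpha,\beta)$, or $u_0=v_0=0$ and $\mathcal S(Z)=0$.

Suppose next that they are parallel. Symmetry then allows us to write $Z'=\boldsymbol u\boldsymbol a^T+\boldsymbol a\boldsymbol u^T$. If $u_0=0$, then $\mathcal S(Z)$ is a multiple of a fixed vector. If $u_0\neq0$, then (8) gives $a_0=0$ and $\varepsilon u_0a_{j+1}=2u_ja_j$, so $a_1$ determines $\boldsymbol a$. This proves the claim.

Lemma 2 with $\mathcal H=0$, $k=1$, $\delta=\varepsilon$, and $\Lambda=M/\varepsilon$ yields an operator with $C_{\rm w}\le1+2\varepsilon$.

Place the uniform prior on the matrices $D_1X_sD_2$. The last component of (7) does not depend on $\boldsymbol s$, so the data amount to noisy observations of $\boldsymbol x_s$ and $\sqrt\varepsilon X_s$. An estimate of the matrix contains an estimate of $\boldsymbol x_s$. As $\varepsilon\to0$, the Bayes risk for $\boldsymbol x_s$ tends to that for $p-1$ independent signs in unit Gaussian noise. With $\xi\sim\mathcal N(0,1)$, the risk per sign is

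$$e^{-1/2}\,\mathbb E\frac1{\cosh \xi}\ \ge\ e^{-1/2}\,\mathbb E\,e^{-\xi^2/2}=\frac1{\sqrt{2e}} .$$

Letting $\varepsilon\to0$ completes the proof. ∎

## V. A Large Gap for Matrices of General Rank

In this section, we prove the main result.

*Theorem 3:* Suppose that $p\le n$ and $1\le r\le p/3$. There is an identifiable operator with $m\le CM$ measurements such that $R_{\rm w}\ge c\,rp\,C_{\rm w}$.

The proof has three parts. We first place on the order of $rp$ approximate squarings inside one product of rank $r$. We then show that the directions compatible with any one tangent space are either few or confined to a small algebraic family. Finally, we add measurements that detect those directions but leave exponentially many candidates nearly indistinguishable.

The last part rests on the following lemma, proved in Appendix D.

*Lemma 3:* There is an absolute integer $k\ge10$ with the following property. Let $N\ge k$, and let $\mathcal V\subset\mathbb C^{N\times k}$ be an algebraic set of dimension at most $8N$ and degree at most $(2k)^{7N}$. Then there is a real matrix $H$ with $N$ columns such that

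1) $H\boldsymbol s$ takes at most $2^{N/2}$ values as $\boldsymbol s$ ranges over $\{\pm1\}^N$;
2) $HY\neq0$ for every $Y\in\mathcal V$ of rank $k$.

Fix this $k$, and set

$$q=\Big\lfloor\frac p{48k}\Big\rfloor,\quad t=\min(r,q),\quad N=qt,\quad g=p-r-2q,\quad b=\Big\lceil\frac t{6k}\Big\rceil,\quad k_1=(96k)^2 .$$

If $q<6k^2$, then $p$ is bounded by an absolute constant, and the identity operator proves Theorem 3 by Proposition 1. We therefore assume $q\ge6k^2$. Using $q\ge p/(96k)$, $t\ge rq/p$, and $g-r\ge p/4$, we obtain

$$N\ge6k^2,\qquad N\ge rp/k_1,\qquad b(g-r)\ge2N. \tag{9}$$

### A. Many Squarings in One Matrix Product

Index vectors of length $N$ by pairs $(a,i)$ with $1\le a\le q$ and $1\le i\le t$. Given weights $\lambda,\mu,\nu\in\mathbb C^N$, define a $q\times t$ matrix $L(\boldsymbol x)$, a $t\times2q$ matrix $R(\boldsymbol x)$, and a linear map $\pi$ on $q\times2q$ matrices by

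$$L(\boldsymbol x)_{a,i}=\lambda_{a,i}x_{a,i},\qquad R(\boldsymbol x)_{i,a+i}=\mu_{a,i}x_{a,i},\qquad\pi(E)_{a,i}=\nu_{a,i}E_{a,a+i}.$$

The other entries of $R(\boldsymbol x)$ are zero. Following Strassen [11], we will use the weights

$$\lambda_{a,i}=\varepsilon^{i^2+2ai},\qquad\mu_{a,i}=\varepsilon^{-2i(a+i)},\qquad\nu_{a,i}=\varepsilon^{i^2-1}. \tag{10}$$

With out-of-range coordinates read as zero, these give

$$\varepsilon\,\pi\big(L(\boldsymbol x)R(\boldsymbol x)\big)_{a,j}=\sum_{i=1}^t\varepsilon^{(i-j)^2}x_{a,i}\,x_{a+j-i,i}=x_{a,j}^2+O(\varepsilon). \tag{11}$$

For a fixed real $N\times N$ matrix $G$, consider the system

$$\pi\big(L(\boldsymbol x)R(\boldsymbol x)\big)=\varepsilon^{-1}\mathbf 1+G\boldsymbol x. \tag{12}$$

After multiplication by $\varepsilon$, it is polynomial in $(\boldsymbol x,\varepsilon)$ and reduces to $x_{a,j}^2=1$ at $\varepsilon=0$. By the implicit function theorem, for all small $\varepsilon>0$ and each $\boldsymbol s\in\{\pm1\}^N$ it has a real solution $\boldsymbol x_s$, with $\boldsymbol x_s\to\boldsymbol s$ as $\varepsilon\to0$.

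### B. Two Auxiliary Lemmas

We need a description of the tangent directions that does not depend on $\varepsilon$, so we now let the weights vary freely. Let $\theta=(\lambda,\mu,\nu,P_1,P_2)\in\mathbb C^{6N}$, where $P_1\in\mathbb C^{q\times t}$ and $P_2\in\mathbb C^{t\times2q}$. Define the $N\times N$ matrix $J_\theta$ by

$$J_\theta\boldsymbol z=\pi\big(P_1R(\boldsymbol z)+L(\boldsymbol z)P_2\big).$$

Let $\mathcal V$ be the Zariski closure of the set of matrices $[\boldsymbol z_1,\dots,\boldsymbol z_k]$ that satisfy

$$(G-J_\theta)\boldsymbol z_l=\pi(E_l),\qquad l=1,\dots,k, \tag{13}$$

for some $\theta$ and some matrices $E_l$ of rank at most $2(b-1)$.

*Lemma 4:* There is a real $G$ for which $\dim\mathcal V\le8N$ and $\deg\mathcal V\le(2k)^{7N}$.

*Proof:* The $N\times N$ matrices of corank at least $j$ have codimension $j^2$. If $j^2>6N$, their translates by all the $J_\theta$ lie in a proper algebraic subset. We can therefore choose a real $G$ such that $G-J_\theta$ has corank at most $\sqrt{6N}$ for every complex $\theta$.

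Write each $E_l$ as a product with inner dimension $2(b-1)$. This takes $6kq(b-1)\le N$ further parameters. Adding unused ones if necessary, we have $7N$ parameters in all. For fixed parameters, the solutions of (13) have dimension at most $k\sqrt{6N}\le N$. Hence $\dim\mathcal V\le8N$.

Equations (13) have degree at most three in the parameters and at most one in the $\boldsymbol z_l$. They define a linear section of an affine chart of $\mathbb P^{7N}\times\mathbb P^{kN}$, embedded by the monomials of bidegree $(3,1)$. The degree of this embedding is

$$3^{7N}\binom{(k+7)N}{7N}\le\Big(\frac{3e(k+7)}7\Big)^{7N}\le(2k)^{7N}.$$

Since $\mathcal V$ is the closure of a linear image of the section, the degree bound follows. ∎

The next lemma handles the tangent spaces to which (13) does not apply.

*Lemma 5:* There is a linear isometry $\Phi:\mathbb R^N\to\mathbb R^{g\times r}$ such that

$$\dim\{\boldsymbol z:\Phi(\boldsymbol z)F_1\subset F_2\}\le k_1$$

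for all subspaces $F_1\subset\mathbb R^r$ and $F_2\subset\mathbb R^g$ of dimensions $b$ and $r$, respectively.

*Proof:* Put $j=k_1+1$. We may assume $j\le N$. Requiring the inclusion on a given $j$-dimensional subspace imposes $jb(g-r)\ge2jN$ independent linear conditions on a linear map $\Phi$. That subspace, $F_1$, and $F_2$ together range over a manifold of dimension at most $jN+rg$, which is less than $2jN$ by (9).

Almost every linear map therefore has the required property. Almost every map is also injective, since $gr\ge N$. For injective maps the property depends only on the range, so we may take $\Phi$ to be an isometry. ∎

### C. Proof of Theorem 3

Fix $G,\mathcal V,\Phi$ as above, and let $H$ be given by Lemma 3. The real matrices in $\mathcal V$ with orthonormal columns form a compact set on which $HY\ne0$. After rescaling $H$, we may assume that

$$\|HY\|^2\ge kM \tag{14}$$

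for all such $Y$. None of these choices depends on $\varepsilon$.

*1) The candidates:* Some level set of $H$ in $\{\pm1\}^N$ has at least $2^{N/2}$ points. A Hamming ball of radius $N/25$ has at most $2^{N/4}$ points. Greedy selection gives a subset $\mathcal C$ of the level set with $|\mathcal C|\ge2^{N/4}$ and pairwise Hamming distances greater than $N/25$.

Use the weights (10), with $\varepsilon$ so small that, for distinct $\boldsymbol s,\boldsymbol s'\in\mathcal C$,

$$N/7\le\|\boldsymbol x_s-\boldsymbol x_{s'}\|^2\le5N,\qquad\|H(\boldsymbol x_s-\boldsymbol x_{s'})\|^2\le N. \tag{15}$$

Let $\tilde L$ and $\tilde R$ be $L$ and $R$ padded with $r-t$ zero columns and zero rows, respectively. Define the rank-$r$ matrices

$$X_s=\begin{bmatrix}\mathrm I_r\\\tilde L(\boldsymbol x_s)\\\Phi(\boldsymbol x_s)\\0\end{bmatrix}\begin{bmatrix}\mathrm I_r&\tilde R(\boldsymbol x_s)&\Phi(\boldsymbol x_s)^T\end{bmatrix}\in\mathbb R^{n\times p}.$$

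Partition every $n\times p$ matrix into the corresponding blocks, numbered from zero. Let $K$ consist of the matrices $Z$ for which some $\boldsymbol z\in\mathbb R^N$ satisfies

$$\begin{gathered}Z_{00}=0,\qquad Z_{10}=\tilde L(\boldsymbol z),\qquad Z_{01}=\tilde R(\boldsymbol z),\\ Z_{20}=Z_{02}^T=\Phi(\boldsymbol z),\qquad\pi(Z_{11})=G\boldsymbol z.\end{gathered} \tag{16}$$

By (12), $X_s-X_{s'}\in K$, with $\boldsymbol z=\boldsymbol x_s-\boldsymbol x_{s'}$.

Put $\mathcal S(Z)=Z_{20}$, $\mathcal H(Z)=H\Phi^*(Z_{20})$, and $\Lambda=M$, where $\Phi^*$ is the adjoint of $\Phi$. On $K$, the form (6) becomes

$$M\|\boldsymbol z\|^2-\|H\boldsymbol z\|^2. \tag{17}$$

*2) The tangent spaces:* We show that (17) has at most $k_1$ positive eigenvalues on every $T\cap K$. Write the elements of $T$ as $UA+BV^T$, and partition $U$ and $V$ into row blocks $U_i$ and $V_i$. The blocks $U_0$ and $V_0$ are square.

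Suppose first that $V_0$ has corank at least $b$. Choose a $b$-dimensional subspace $F_1\subset\ker V_0^T$. Then $\Phi(\boldsymbol z)F_1=Z_{20}F_1$ lies in the column space of $U_2$, whose dimension is at most $r$. By Lemma 5, $\boldsymbol z$ ranges over a space of dimension at most $k_1$, which suffices. If $U_0$ has corank at least $b$, the same argument applies to $Z_{02}^T$.

Now suppose that both coranks are at most $b-1$. Set $\tilde P_1=U_1U_0^\dagger$ and $\tilde P_2=(V_1V_0^\dagger)^T$, where $\dagger$ denotes the pseudoinverse. Both $U_1-\tilde P_1U_0$ and $V_1-\tilde P_2^TV_0$ have rank at most $b-1$. For $Z\in T\cap K$, it follows that

$$E=\begin{bmatrix}-\tilde P_1&\mathrm I\end{bmatrix}\begin{bmatrix}0&Z_{01}\\Z_{10}&Z_{11}\end{bmatrix}\begin{bmatrix}-\tilde P_2\\\mathrm I\end{bmatrix}=Z_{11}-\tilde P_1Z_{01}-Z_{10}\tilde P_2$$

has rank at most $2(b-1)$.

Let $P_1$ be the first $t$ columns of $\tilde P_1$, and let $P_2$ be the first $t$ rows of $\tilde P_2$. Applying $\pi$ and using (16) gives $(G-J_\theta)\boldsymbol z=\pi(E)$, with the same $\theta$ for all $Z\in T\cap K$. Thus any $k$ of the resulting vectors $\boldsymbol z$ form a matrix in $\mathcal V$.

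If (17) were positive definite on a $k$-dimensional subspace of $T\cap K$, the map $Z\mapsto\boldsymbol z$ would be injective there. We could then choose $k$ orthonormal vectors $\boldsymbol z$, forming a matrix $Y\in\mathcal V$ with $\|HY\|^2<kM$. This contradicts (14). In this case there are therefore fewer than $k\le k_1$ positive eigenvalues.

*3) The operator:* Choose $\delta\le1$ so small that $\delta\|X_s-X_{s'}\|^2\le N$ on $\mathcal C$. Lemma 2 gives an operator $\mathcal A_0$ with $C_{\rm w}\le k_1+2$. By (7) and (15), the matrices $\bar X_s=D_1X_sD_2$ satisfy, for distinct $\boldsymbol s,\boldsymbol s'\in\mathcal C$,

$$\|\bar X_s-\bar X_{s'}\|^2\ge N/7,\qquad\|\mathcal A_0(\bar X_s-\bar X_{s'})\|^2\le7N .$$

By Lemma 1, the unit vectors in $\mathcal A_0(\mathcal X_{2r})$ have Gaussian width $O(\sqrt M)$. The matrix deviation inequality [18, Section 9.1] then provides a matrix $\Theta$ with at most $CM$ rows such that

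$$\|\boldsymbol d\|/2\le\|\Theta\boldsymbol d\|\le2\|\boldsymbol d\|\quad\text{for all }\boldsymbol d\in\mathcal A_0(\mathcal X_{2r}).$$

The operator $\mathcal A=\Theta\mathcal A_0$ is identifiable. Since every tangent space lies in $\mathcal X_{2r}$, it has $C_{\rm w}\le4(k_1+2)$.

*4) The minimax error:* Consider the hypotheses $\bar X_s/20$ for $\boldsymbol s\in\mathcal C$. Under $\mathcal A$, their pairwise Kullback–Leibler divergences are at most $14N/400\le\frac14\log|\mathcal C|$. By Fano's inequality, every test among them has average error probability at least $1/2$.

Their squared distances are at least $N/2800$, so $R_{\rm w}\ge N/22400$. Since $N\ge rp/k_1$ and $k_1$ is absolute, the theorem follows. ∎

Theorems 1 and 3 give (3). They also have a consequence for system design. By (5), a multiple of the identity has $R_{\rm w}\le C\,C_{\rm w}$. Hence, for $r\le p/3$, two operators can have the same worst-case CRB while their minimax errors differ by a factor of at least $c\,rp$.

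## VI. Conclusion

We compared the worst-case constrained CRB with the minimax MSE over all identifiable sensing operators. For $r\le p/3$ and bounded aspect ratio, the largest ratio between them has the order of the number of degrees of freedom. The Chapman–Robbins bound with one test point is already accurate within a factor of that order, so over this class of operators the full CRB offers no better guarantee.

For very unbalanced shapes, our bounds differ by at most a logarithmic factor. We made no attempt to optimize the constant in Theorem 3, and our argument gives no useful bound on the condition numbers of the constructed operators. Finding the largest gap for a prescribed value of $\bar\kappa/\kappa$ remains open.

## Appendix A: Proof of Lemma 1

*Proof:* Suppose that $s$ of the unit vectors $\boldsymbol f(\theta)/\|\boldsymbol f(\theta)\|$ are $\eta$-separated, where $0<\eta\le1$. A uniformly random hyperplane through the origin strictly separates a given pair with probability at least $\eta/\pi$. By a union bound, some $\ell=\lceil2\pi\eta^{-1}\log s\rceil$ hyperplanes separate all pairs. The side on which a vector lies is the sign of a polynomial of degree at most $d$ in $\theta$.

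Put $u=(\log s)/v$. If $u\ge1$, then $v\le\ell\le8uv/\eta$, and the sign-pattern bound gives

$$u\le\log(64edu/\eta)\le\log(64ed/\eta)+u/2.$$

In all cases, therefore,

$$\log s\le2v\log(64ed/\eta). \tag{18}$$

Dudley's inequality and Gaussian concentration give the first claim.

The bound (18) also applies to the matrices $Q(\theta)/\|Q(\theta)\|$. By the Hanson–Wright inequality, $\boldsymbol w^TQ\boldsymbol w-\operatorname{tr}Q$ has subexponential norm at most $C\|Q\|$, and it is linear in $Q$. The entropy bound for subexponential increments [19, Chapter 11] bounds the second supremum in expectation by

$$C+C\int_0^1v\log(64ed/\eta)\,\mathrm d\eta\le Cv\log2d.$$

This proves the second claim. ∎

## Appendix B: Proof of Theorem 1, Part 2)

*Proof:* We select a row space by pairwise comparisons, in the spirit of Birgé [20].

For a subspace $W\subset\mathbb R^p$ of dimension at most $2r$, let $\mathcal G_W\boldsymbol y$ be the least-squares estimate among matrices with row space in $W$. We regard $\mathcal G_W$ as a matrix. Its operator norm is at most $1/\kappa\le\sqrt{C_{\rm w}}$.

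If $\dim V=r$, the matrices with row space in $V$ form a subspace of a tangent space, so (4) gives $\|\mathcal G_V\|^2\le C_{\rm w}$. If $V\subset W$, then $\mathcal G_V=\mathcal G_W\Pi_V$, where $\Pi_V=\mathcal A\mathcal G_V$ is an orthogonal projection.

For $r$-dimensional subspaces $V,V'$ of a subspace $W$ of dimension $\min(2r,p)$, define

$$\Delta(V',V,W)=\|(\mathcal G_W-\mathcal G_{V'})\boldsymbol y\|^2-\|(\mathcal G_W-\mathcal G_V)\boldsymbol y\|^2 .$$

Let $D(V')=\sup_{V,W}\Delta(V',V,W)$. Choose $\hat V$ with $D(\hat V)\le\inf D+C_{\rm w}$, and output $\hat X=\mathcal G_{\hat V}\boldsymbol y$. The choice can be made semialgebraically, and hence measurably.

Fix $X$, and let $V$ contain its row space. Put $E_{V'}=X-\mathcal G_{V'}\mathcal A(X)$. Then

$$\Delta(V',V,W)=\|E_{V'}\|^2+2\langle\boldsymbol f,\boldsymbol w\rangle+\boldsymbol w^TQ\boldsymbol w,$$

where

$$\boldsymbol f=(\mathcal G_W-\mathcal G_{V'})^TE_{V'},\qquad Q=(\mathcal G_V-\mathcal G_{V'})^T\mathcal G_W(2\mathrm I-\Pi_V-\Pi_{V'}).$$

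The properties above give

$$\|\boldsymbol f\|\le\sqrt{C_{\rm w}}\,\|E_{V'}\|,\qquad\|Q\|\le4C_{\rm w},\qquad|\operatorname{tr}Q|=\big|\|\mathcal G_V\|^2-\|\mathcal G_{V'}\|^2\big|\le C_{\rm w}.$$

Parametrize $V'$ and $W$ by bases, using at most $3rp$ variables. By Cramer's rule, each of $\boldsymbol f$, $Q$, and $\mathcal G_{V'}^T\mathcal G_{V'}$ is a positive scalar multiple of a polynomial of degree $O(nr)$ in these variables. Let $\zeta$ be the maximum of one and the three corresponding suprema in Lemma 1. Then $\mathbb E\zeta\le Crp\log2n$, and, for all $V'$ and $W$,

$$\Delta(V',V,W)\ge\tfrac12\|E_{V'}\|^2-7C_{\rm w}\zeta,\qquad\|\mathcal G_{V'}\boldsymbol w\|^2\le2C_{\rm w}\zeta .$$

Since $\Delta$ is antisymmetric in its first two arguments, $D(V)\le7C_{\rm w}\zeta$. Hence $D(\hat V)\le8C_{\rm w}\zeta$, and so $\|E_{\hat V}\|^2\le30C_{\rm w}\zeta$. Finally, $\hat X-X=\mathcal G_{\hat V}\boldsymbol w-E_{\hat V}$ has squared norm at most $64C_{\rm w}\zeta$. Taking expectations completes the proof. ∎

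## Appendix C: Proof of Lemma 2

*Proof:* Let $a_\omega(Z)$ be the squared norm of the right-hand side of (7). Define $\tau_\omega(T)=\sum_i\|\mathcal S(Z_i)\|^2$, where the $Z_i$ form an $a_\omega$-orthonormal basis of $T$. This function is continuous in $T$.

Diagonalize $a_0$ and $\|\Pi_{K^\perp}Z\|^2$ simultaneously on $T$. This shows that, as $\omega\to\infty$, $\tau_\omega(T)$ decreases to the sum of the eigenvalues of $\|\mathcal S(Z)\|^2$ relative to $a_0$ on $T\cap K$.

Each of these eigenvalues is at most one. The form (6) is positive definite on the span of the eigenvectors whose eigenvalues exceed $1/\Lambda$, so there are at most $k$ of those. The limit is thus at most $k+M/\Lambda$.

The open sets $\{T:\tau_\omega(T)<k+M/\Lambda+\delta/2\}$ increase with $\omega$ and cover a compact family. Hence one of them contains every tangent space. Fix that $\omega$.

Let $D_1$ and $D_2$ have diagonal entries one on the rows and columns selected by $\mathcal S$, and $\gamma\in(0,1]$ elsewhere. Then

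$$\|D_1ZD_2\|^2\le\|\mathcal S(Z)\|^2+\gamma^2\|Z\|^2.$$

The map $Z\mapsto D_1ZD_2$ permutes the tangent spaces, and $\|Z_i\|^2\le1/\delta$. By (4),

$$\mathrm{CRB}(D_1TD_2)\le\tau_\omega(T)+\gamma^2M/\delta .$$

A sufficiently small $\gamma$ gives the result. ∎

## Appendix D: Proof of Lemma 3

*Proof:* We take $k$ to be a sufficiently large absolute constant. Put $h=\lceil N/\sqrt k\rceil\le2N/\sqrt k$. The matrix $H$ consists of two blocks $H_1$ and $H_2$, each with $h$ rows.

*1) Excluding sparse vectors:* Let each column of $H_1$ be the sum of three independent, uniformly chosen standard basis vectors. Suppose that a complex vector with support of size $s\ge1$ lies in $\ker H_1$. No row can be chosen exactly once by the columns in its support. Their $3s$ choices therefore fall in a set of $j=\lfloor3s/2\rfloor$ rows.

For $s\le N/k^2$, the probability that this happens for some support of size $s$ is at most

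$$\binom Ns\binom hj\Big(\frac jh\Big)^{3s}\le\Big(\frac{eN}s\Big)^s\Big(\frac{3es}{2h}\Big)^{3s/2}\le(23k^{-1/4})^s.$$

These bounds sum to less than one. We fix $H_1$ so that every nonzero vector in its kernel has more than $N/k^2$ nonzero entries.

Call $Y\in\mathbb C^{N\times k}$ *spread* if $Y\boldsymbol c$ has more than $N/k^2$ nonzero entries for every $\boldsymbol c\neq0$. Every $Y$ of rank $k$ with $H_1Y=0$ is spread.

*2) Choosing the supports of $H_2$:* Sample rows of a spread matrix $Y$ independently and uniformly. Until rank $k$ is reached, each sample increases the rank with probability at least $k^{-2}$. By Markov's inequality, a tuple of $4k^3$ samples has deficient rank with probability at most $1/4$.

Draw $\ell=k^3h$ independent tuples. Deficiency on a tuple $S$ is the vanishing of $\det(Y_S^*Y_S)$, where $Y_S$ consists of the sampled rows. This is a real polynomial of degree $2k$ in $2kN$ real variables. By the sign-pattern and uniform convergence bounds, the probability that some spread matrix is deficient on more than half of the tuples is at most

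$$4(16e\ell/N)^{2kN}e^{-\ell/128}.$$

This is less than one because $k^{5/2}\le\ell/N\le2k^{5/2}$.

Fix tuples for which the event fails, and merge them in groups of $k^3$. We obtain sets $S_1,\dots,S_h$, each of size at most $4k^6$. Call $Y$ *good* if $Y_{S_i}$ has rank $k$ for at least $h/2$ indices $i$. Every spread matrix is good, and the good matrices form a Zariski open set.

*3) Choosing the entries of $H_2$:* Let row $i$ of $H_2$ be supported on $S_i$, so that $H_2$ has $v=\sum_i|S_i|$ free entries. The algebraic set

$$\mathcal I=\{(Y,H_2)\in\mathcal V\times\mathbb C^v:H_2Y=0\}$$

has degree at most $(2k)^{7N}2^{kh}$.

For a good $Y$, the equation $H_2Y=0$ imposes at least $kh/2$ independent linear conditions on $H_2$. If an irreducible component of $\mathcal I$ contains a point with good $Y$, such points are dense in it. Its dimension is therefore at most $8N+v-kh/2$.

Project the union of these components to $\mathbb C^v$ and take the closure. By the degree facts of Section II-B, the fraction of the grid $\{0,\dots,15\}^v$ that it contains is at most

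$$(2k)^{7N}\,2^{kh}\,16^{8N-kh/2}\le\big((2k)^7\,2^{32-\sqrt k}\big)^N<1 .$$

Choose a grid point outside it. Then $H_2Y\ne0$ for every good $Y\in\mathcal V$. Together with steps 1) and 2), this proves the second assertion of the lemma.

*4) Counting values:* The matrix $H$ has $2h$ rows and nonnegative integer entries, with total sum at most $\sigma=3N+60k^6h$. It takes equally many values on $\{\pm1\}^N$ and on $\{0,1\}^N$. That number is at most

$$\binom{\sigma+2h}{2h}\le(ek^7)^{4N/\sqrt k}\le2^{N/2},$$

which proves the first assertion. ∎
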